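\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}

\title{Transfer Learning via Projection:\\ A Short Derivation and a Correction of the Linear Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Projection is a method of transfer learning in which a second model is fitted to the outputs of a source model. The main theorem of Radhakrishnan, Ruiz Luyten, Prasad and Uhler (arXiv:2211.00227) gives a closed form for the risk of this method in the linear setting. We show that the theorem is false as stated: in a two-dimensional example it gives risk $3/8$, whereas the risk is $0$. It therefore has no proof at full strength, and we give short proofs of two results in its place. First, we derive the same closed form, with the same constants and for the whole range of parameters, as the value of the trace expression that the original argument evaluates. The derivation replaces the fourth moments of the Haar measure by one equation in one unknown. Second, we determine the actual risk whenever the number of target samples is at least the rank of the trained source model, using only the mean of a random projection. With fewer target samples, we prove that no finite formula in the original parameters can hold.
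\end{abstract}

\section{Introduction}

A scaling law for transfer learning describes how the error on a target task varies with the amount of source and target data. Radhakrishnan et al.~\cite{RRPU} proposed transferring a kernel method by \emph{projection}, that is, by regressing the target labels on the predictions of the source model. Their main theorem~\cite[Theorem~1]{RRPU} is an exact scaling law for this procedure when both tasks are linear and the data are isotropic. Its proof expands a product of projections in the entries of a Haar orthogonal matrix and quotes a formula for the fourth moments of those entries. The shortest earlier treatment of this step that we know is that of Elesedy and Zaidi~\cite[Lemma~22]{EZ}, who obtain the second moments of a random projection from the classification of isotropic tensors of order four and a system of three equations. Exact risks are also known for neighboring problems. Examples are Gaussian regression on a subset of the features~\cite{BF,BHX} and regression on a single, perfectly learned source feature~\cite{TGR}; regression on features learned by principal component analysis is analyzed in high dimensions in~\cite{NDSMS}. These results do not cover a source model with several outputs that is itself fitted by least squares to finitely many samples.

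In this work, we simplify the computation behind the scaling law of~\cite{RRPU}, and we show that the quantity it computes is not the risk of the projected predictor. The theorem is false as stated, because its proof twice uses the rule $(AB)^\dagger=B^\dagger A^\dagger$, which holds only under additional conditions~\cite{Greville}. We are not aware of an earlier correction. After giving a counterexample, we prove the following.
\begin{itemize}
    \item \textbf{The closed form.} The formula of~\cite{RRPU} is exactly the expectation of the trace that appears in its proof. If the source model is recovered exactly, it is also the risk of a predictor that applies the two pseudoinverses separately; see Theorem~\ref{thm: closed form}.
    \item \textbf{The risk of the projected predictor.} With enough target samples, the risk is the product of a factor due to the source data and a factor due to the target data. Otherwise, it cannot even be bounded in terms of the parameters in the formula; see Theorem~\ref{thm: risk}.
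\end{itemize}

The proofs use only symmetry, linear algebra and elementary probability. Several ingredients are known. The statement of Lemma~\ref{lemma: second moment} is equivalent to~\cite[Lemma~1]{RRPU} and follows from~\cite[Lemma~22]{EZ}, where the constants are likewise fixed by the trace and idempotence of the projection. Testing invariance against sign changes, permutations and a rotation by $45^\circ$ is a classical device in the study of isotropic tensors. For Gaussian data and a fixed source model, the computation in Theorem~\ref{thm: risk}a is that of Breiman and Freedman~\cite{BF}; see also~\cite[Theorem~1]{BHX}. Our simplifications are the reduction of the moment calculation to a single scalar, and the observation (Lemma~\ref{lemma: source}) that the correct average over the source data requires no second moments at all.

\section{Results}

We begin with the linear setting of~\cite{RRPU}. The source and target tasks are matrices $\omega_s\in\R^{c_s\times d}$ and $\omega_t\in\R^{c_t\times d}$. The columns of $X_s\in\R^{d\times n_s}$ and $X_t\in\R^{d\times n_t}$ are independent samples from $\mathbb{P}_s$ and $\mathbb{P}_t$, respectively, with labels $y_s=\omega_sX_s$ and $y_t=\omega_tX_t$. We adopt throughout the conventions on which the proof in~\cite{RRPU} relies. Namely, $d\geq2$ and $1\leq n_s,n_t,c_s\leq d$; the matrix $\omega_s$ has rank $c_s$; and both distributions are \emph{isotropic}, meaning that they have densities, have identity covariance, and are invariant under orthogonal maps.

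\begin{definition}
Let $\hat\omega_s=y_sX_s^\dagger$ and $\hat\omega_p=y_t(\hat\omega_sX_t)^\dagger$, where $\dagger$ denotes the Moore--Penrose inverse. The \textbf{projected predictor} is $\hat\omega_p\hat\omega_s$. The \textbf{risk} of a predictor $\hat\omega$ is
\[
\Risk(\hat\omega)=\E\|\hat\omega x-\omega_tx\|^2=\E\|\hat\omega-\omega_t\|_F^2,
\]
where $x\sim\mathbb{P}_t$ is independent of the training data.
\end{definition}

We will work with the orthogonal projections
\[
P_s=X_sX_s^\dagger,\qquad P_t=X_tX_t^\dagger,\qquad Q=\omega_s^\dagger\omega_s,\qquad \hat Q=\hat\omega_s^\dagger\hat\omega_s,
\]
and write $P^\perp=I-P$ for the complement of a projection $P$. If $B$ is a fixed matrix of rank $k$ and $X\in\R^{d\times n}$ has a density, then $BX$ has rank $\min(k,n)$ almost surely, since a nonzero polynomial vanishes only on a null set. We use this fact without further comment. In particular, $\hat\omega_s=\omega_sP_s$ has rank $r=\min(n_s,c_s)$. Finally, we set
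\[
\varepsilon=\|\omega_tQ^\perp\|_F^2,\qquad D=\frac{n_s-r}{d-c_s}\quad(\text{with } D=0 \text{ if } c_s=d).
\]

\subsection{A counterexample to the stated scaling law}

For real numbers $a$ and $b$, let
\[
F(a,b)=\left[(a+bK_1)\left(1-\frac{n_t}{d}\right)+1-a-b\right]\|\omega_t\|_F^2+bK_2\,\varepsilon .
\]
Theorem~1 of~\cite{RRPU} asserts that $\Risk(\hat\omega_p\hat\omega_s)=F(C_1,C_2)$, where
\begin{align*}
C_1&=\frac{n_sc_s(d-n_s)}{d(d-1)(d+2)}, & C_2&=\frac{n_s[d(n_s+1)-2]}{d(d-1)(d+2)},\\
K_1&=1-\frac{n_t(d-c_s)}{(d-1)(d+2)}, & K_2&=\frac{n_t}{d}+\frac{n_t(d-n_t)}{(d-1)(d+2)}.
\end{align*}

\begin{prop}
\label{prop: counterexample}
If $\omega_t=\omega_s$, $n_s=d$ and $c_s\leq n_t<d$, then $\Risk(\hat\omega_p\hat\omega_s)=0$, but $F(C_1,C_2)>0$.
\end{prop}

\begin{proof}
Since $X_s$ is invertible, $\hat\omega_s=\omega_s=\omega_t$. The matrix $\hat\omega_sX_t=y_t$ has full row rank, so $\hat\omega_p=y_ty_t^\dagger=I$ and the risk is $0$. On the other hand, $C_1=0$, $C_2=1$ and $K_1\geq1-\frac{d-1}{d+2}>0$, so $F(C_1,C_2)=K_1(1-n_t/d)\|\omega_t\|_F^2>0$.
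\end{proof}

For instance, with $d=n_s=2$, $n_t=1$ and $\omega_s=\omega_t=(1,0)$, the formula gives $3/8$. The proposition applies to standard Gaussian data, so the failure does not depend on how the word ``isotropic'' is read.

\par\textbf{Where the original argument fails.} For a bounded random matrix $A\in\R^{d\times d}$ that depends only on $X_s$, define
\[
L(A)=\E\Tr\left[\omega_t\left(P_t^\perp AP_t^\perp+I-A\right)\omega_t^T\right].
\]
The argument in~\cite[Appendix~H]{RRPU} consists of the three steps
\begin{equation}
\label{eq: chain}
\Risk(\hat\omega_p\hat\omega_s)\overset{?}{=}L(\hat Q)\overset{?}{=}L(P_sQP_s)=F(C_1,C_2).
\end{equation}
The first step uses $(\hat\omega_sX_t)^\dagger=X_t^\dagger\hat\omega_s^\dagger$. For $\hat\omega_s=(1,0)$ and $X_t=(u,v)^T$, however, the two sides are $1/u$ and $u/(u^2+v^2)$. The second step uses $(\omega_sP_s)^\dagger=P_s\omega_s^\dagger$ to conclude that $\hat Q=P_sQP_s$. For $\omega_s=(1,0)$ and $n_s=1$, however, $\hat Q=P_s$, whereas $P_sQP_s=(P_s)_{11}P_s$.

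\subsection{A short derivation of the closed form}

The third step in Eq.~\eqref{eq: chain} contains all of the computation, and it is correct. It is part a) of the next theorem. Part b) identifies a predictor for which the first step is valid, and repairs the second step. Both parts are proved in Appendix~\ref{appendix: closed form}.

\begin{theorem}
\label{thm: closed form}
For all isotropic $\mathbb{P}_s,\mathbb{P}_t$ and all $1\leq n_s,n_t,c_s\leq d$:
\begin{enumerate}
    \item[a)] $L(P_sQP_s)=F(C_1,C_2)$.
    \item[b)] The predictor $\tilde\omega=(y_tX_t^\dagger\hat\omega_s^\dagger)\,\hat\omega_s$ has risk $\Risk(\tilde\omega)=L(\hat Q)=F\left(\frac{n_s}{d}-D,\,D\right)$. If $n_s=d$, this equals $F(C_1,C_2)$.
\end{enumerate}
\end{theorem}

Like the projected predictor, $\tilde\omega$ is a linear map applied to the outputs of the source model. The two differ in the order of operations. The predictor $\tilde\omega$ first fits the target data using all $d$ features and then keeps the part of the fit that lies in the row space of $\hat\omega_s$. The projected predictor first restricts to that row space and then fits.

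\subsection{The risk of the projected predictor}

We now return to the predictor for which the scaling law was claimed. Its behavior depends on whether $n_t$ reaches the rank $r$ of the trained source model. The following theorem is proved in Appendix~\ref{appendix: risk}.

\begin{theorem}
\label{thm: risk}
Let $\mathbb{P}_s$ and $\mathbb{P}_t$ be isotropic.
\begin{enumerate}
    \item[a)] Suppose that $n_t\geq r$. If $r=d$, then the risk is $0$. If $r<d$, then, with the convention $\infty\cdot0=0$,
    \[
    \Risk(\hat\omega_p\hat\omega_s)=(1+\kappa)\left[\left(1-\frac{n_s}{d}\right)\|\omega_t\|_F^2+D\varepsilon\right].
    \]
    Here $\kappa=\E\|zU^\dagger\|^2$, where $U$ consists of the first $r$ rows of $X_t$ and $z$ is the next row. For Gaussian $\mathbb{P}_t$, we have $\kappa=\frac{r}{n_t-r-1}$ if $n_t\geq r+2$, and $\kappa=\infty$ if $n_t\in\{r,r+1\}$.
    \item[b)] Suppose that $n_t<r$ and $\omega_t\neq0$. Then the supremum of $\Risk(\hat\omega_p\hat\omega_s)$ over all $\omega_s$ with any prescribed $c_s$-dimensional row space is infinite. Hence no finite function of $d,n_s,n_t,c_s,\|\omega_t\|_F$ and $\varepsilon$ equals the risk, or bounds it from above.
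\end{enumerate}
\end{theorem}

The bracket in part a) is the mean squared distance from the target task to the features learned on the source task, and $1+\kappa$ is the price of fitting those features on $n_t$ samples. For Gaussian data with $c_s=c_t=1$ and $n_s=d$, the risk becomes $\varepsilon\,(1+\frac{1}{n_t-2})$, in agreement with the noiseless case of the formula in~\cite[Section~3.3]{TGR}. Substituting proportional sample sizes into part a) gives the following limit.

\begin{corollary}
\label{corollary: limit}
Let $\mathbb{P}_t$ be Gaussian and $\|\omega_t\|_F=O(1)$. If $\frac{n_s}{d}\to S$, $\frac{n_t}{d}\to T$ and $\frac{c_s}{d}\to C<\min(S,T)$ as $d\to\infty$, then
\[
\Risk(\hat\omega_p\hat\omega_s)=\frac{T}{T-C}\left[(1-S)\|\omega_t\|_F^2+\frac{S-C}{1-C}\,\varepsilon\right]+o(1).
\]
\end{corollary}

\textbf{Remarks.} The main term decreases in $S$ exactly when $\varepsilon<(1-C)\|\omega_t\|_F^2$. This is the threshold found in the proof of~\cite[Corollary~1a]{RRPU}, so the conclusion that source samples help on related tasks remains valid in this regime. Other conclusions change. For $\varepsilon=0$ and $S=T=\frac12$, the main term increases with $C$, whereas~\cite[Corollary~1b]{RRPU} predicts a decrease. For $\varepsilon=0$ and $S=1$, it vanishes, whereas~\cite[Corollary~1c]{RRPU} gives $(1-T)(1-T+TC)\|\omega_t\|_F^2$.

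\section{Discussion}

We showed that the closed form in the main theorem of~\cite{RRPU} has an elementary derivation, but that it is not the risk of the projected predictor. We computed that risk for $n_t\geq r$ and ruled out a formula in the same parameters for $n_t<r$. Two comments on the scope of these results follow.

\par\textbf{Results that are unaffected.} The experiments in~\cite{RRPU} do not rely on the closed form. The scaling law for the translated predictor $\hat\omega_t=\hat\omega_s+(y_t-\hat\omega_sX_t)X_t^\dagger$~\cite[Theorem~2]{RRPU} is correct as well. Indeed, $\omega_t-\hat\omega_t=[(\omega_t-\omega_s)P_s+\omega_tP_s^\perp]P_t^\perp$, so Eq.~\eqref{eq: mean} below and the Pythagorean theorem give the equivalent form
\[
\Risk(\hat\omega_t)=\left(1-\frac{n_t}{d}\right)\left[\frac{n_s}{d}\|\omega_t-\omega_s\|_F^2+\left(1-\frac{n_s}{d}\right)\|\omega_t\|_F^2\right].
\]

\par\textbf{Scaling laws with few target samples.} By Theorem~\ref{thm: risk}b, a scaling law for $n_t<r$ must involve more information about $\omega_s$ than its row space, such as its singular values. We have not derived such a law. By contrast, the risk of $\tilde\omega$ is finite for all sample sizes and depends on $\omega_s$ only through its row space. It would be interesting to know whether a kernel version of $\tilde\omega$ is useful when target data are scarce.

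\newpage
\appendix

{\LARGE\textbf{Appendix}}

\section{Proof of Theorem~\ref{thm: closed form}}
\label{appendix: closed form}

Call a random orthogonal projection $P$ of fixed rank $p$ on an $m$-dimensional Euclidean space \emph{uniform} if $OPO^T$ has the same law as $P$ for every orthogonal map $O$. By isotropy, $P_s$ and $P_t^\perp$ are uniform on $\R^d$, of ranks $n_s$ and $d-n_t$. The mean of a uniform projection commutes with every $O$ and has trace $p$, so
\begin{equation}
\label{eq: mean}
\E[P]=\frac{p}{m}\,I.
\end{equation}
Part a) of the theorem needs only the first of the two lemmas below.

\begin{lemma}
\label{lemma: second moment}
Let $P$ be a uniform projection of rank $p$ on $\R^d$, and let $A$ be a fixed symmetric matrix. Then
\[
\E[PAP]=\beta_p\Tr(A)\,I+\left(\frac pd-d\beta_p\right)A,\qquad\text{where}\quad\beta_p=\frac{p(d-p)}{d(d-1)(d+2)}.
\]
\end{lemma}

\begin{proof}
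The entries of $P$ have the same joint law in every orthonormal basis. In particular, $\beta=\E[(u^TPv)^2]$ is the same for all orthonormal pairs $u,v$. Choose a basis $e_1,\dots,e_d$ in which $A$ is diagonal. Changing the sign of one basis vector at a time shows that $\E[PAP]$ is diagonal too. Since $P_{ii}=\sum_kP_{ik}^2$, we have $\E[P_{ii}^2]=\frac pd-(d-1)\beta$, and hence
\[
\E[(PAP)_{ii}]=\sum_kA_{kk}\,\E[P_{ik}^2]=\beta\Tr(A)+\left(\frac pd-d\beta\right)A_{ii}.
\]
To find $\beta$, take $u,v=(e_i\pm e_j)/\sqrt2$ with $i\neq j$. Then $u^TPv=(P_{ii}-P_{jj})/2$, so $\E[P_{ii}P_{jj}]=\E[P_{11}^2]-2\beta$. Therefore
\[
p^2=\E[(\Tr P)^2]=d^2\,\E[P_{11}^2]-2d(d-1)\beta=dp-d(d-1)(d+2)\beta,
\]
which gives $\beta=\beta_p$.
\end{proof}

\begin{lemma}
\label{lemma: source}
$\E[\hat Q]=\frac{n_s}{d}I-DQ^\perp$.
\end{lemma}

\begin{proof}
Let $V$ be the column space of $X_s$. The row space of $\hat\omega_s=\omega_sP_s$ is an $r$-dimensional subspace of $V$, and a vector $v\in V$ is orthogonal to it exactly when $\omega_sv=0$. Thus $P_s-\hat Q$ is the orthogonal projection onto $V\cap\ker\omega_s$, and it has rank $n_s-r$. If $c_s=d$, this projection is zero. Otherwise, it is uniform on the $(d-c_s)$-dimensional space $\ker\omega_s$, because every orthogonal map of that space, extended by the identity, preserves the law of $V$. In both cases $\E[P_s-\hat Q]=DQ^\perp$ and $\E[P_s]=\frac{n_s}{d}I$, by Eq.~\eqref{eq: mean}.
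\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: closed form}]
In terms of $\beta_p$, the four constants are
\[
C_1=c_s\beta_{n_s},\qquad C_2=\frac{n_s}{d}-d\beta_{n_s},\qquad K_2=\frac{n_t}{d}+d\beta_{n_t},\qquad\left(1-\frac{n_t}{d}\right)K_1=c_s\beta_{n_t}+1-K_2.
\]
Since $\Tr Q=c_s$ and $\beta_{d-n_t}=\beta_{n_t}$, Lemma~\ref{lemma: second moment} gives
\begin{align*}
\E[P_sQP_s]&=C_1I+C_2Q,\\
\E[P_t^\perp QP_t^\perp]&=c_s\beta_{n_t}I+(1-K_2)Q=\left(1-\frac{n_t}{d}\right)K_1I-(1-K_2)Q^\perp.
\end{align*}
Now let $A$ depend only on $X_s$ and have mean $aI+bQ$. Since $A$ is independent of $P_t$,
\begin{align*}
\E[P_t^\perp AP_t^\perp+I-A]&=a\,\E[P_t^\perp]+b\,\E[P_t^\perp QP_t^\perp]+(1-a-b)I+bQ^\perp\\
&=\left[(a+bK_1)\left(1-\frac{n_t}{d}\right)+1-a-b\right]I+bK_2Q^\perp.
\end{align*}
As $\Tr(\omega_tQ^\perp\omega_t^T)=\varepsilon$, it follows that $L(A)=F(a,b)$. Taking $A=P_sQP_s$ proves part a).

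For part b), take $A=\hat Q$, for which $a=\frac{n_s}{d}-D$ and $b=D$ by Lemma~\ref{lemma: source}. Since $\tilde\omega=\omega_tP_t\hat Q$, we have $\omega_t-\tilde\omega=\omega_tN$ with $N=P_t^\perp\hat Q+\hat Q^\perp$. Moreover, $NN^T=P_t^\perp\hat QP_t^\perp+I-\hat Q$, so $\Risk(\tilde\omega)=L(\hat Q)$. If $n_s=d$, then $\hat Q=Q=P_sQP_s$, and part a) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm: risk}}
\label{appendix: risk}

This proof uses Lemma~\ref{lemma: source}, but not Lemma~\ref{lemma: second moment}.

\begin{proof}[Proof of part a)]
Fix $X_s$, and choose an orthonormal basis of $\R^d$ whose first $r$ vectors span the row space of $\hat\omega_s$. This change of basis does not affect the law of $X_t$. Splitting after the first $r$ coordinates, write
\[
\hat\omega_s=[\,G\;\;0\,],\qquad\omega_t=[\,w_1\;\;w_2\,],\qquad X_t=\begin{bmatrix}U\\Z\end{bmatrix}.
\]
The matrix $G$ has full column rank, and $U$ has full row rank because $n_t\geq r$. Thus $G^\dagger G=UU^\dagger=I_r$, and in this situation $U^\dagger G^\dagger$ does satisfy the four Moore--Penrose equations for $GU$. Hence
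\[
\hat\omega_p\hat\omega_s=(w_1U+w_2Z)\,U^\dagger G^\dagger\,[\,G\;\;0\,]=[\,w_1+w_2ZU^\dagger\;\;\;0\,].
\]
If $r=d$, then the blocks $w_2$ and $Z$ are absent and the predictor equals $\omega_t$. Otherwise,
\[
\|\hat\omega_p\hat\omega_s-\omega_t\|_F^2=\|w_2\|_F^2+\|w_2ZU^\dagger\|_F^2.
\]
The law of $X_t$ is unchanged when the rows $z_j$ of $Z$ are permuted or multiplied by signs. Averaging over all choices of signs removes the cross terms, so
\[
\E_{X_t}\|w_2ZU^\dagger\|_F^2=\sum_j\|w_2e_j\|^2\;\E\|z_jU^\dagger\|^2=\kappa\,\|w_2\|_F^2.
\]
The risk given $X_s$ is therefore $(1+\kappa)\|w_2\|_F^2=(1+\kappa)\Tr(\omega_t\hat Q^\perp\omega_t^T)$. The formula follows on averaging over $X_s$, since $\E[\hat Q^\perp]=(1-\frac{n_s}{d})I+DQ^\perp$ by Lemma~\ref{lemma: source}.

For Gaussian data, $z$ is independent of $U$, so $\kappa=\E\Tr[(UU^T)^{-1}]$. The $i$th diagonal entry of $(UU^T)^{-1}$ is the reciprocal of the squared distance from the $i$th row of $U$ to the span of the other $r-1$ rows. This squared distance has the $\chi^2$ distribution with $k=n_t-r+1$ degrees of freedom. Its reciprocal has mean $1/(k-2)$ if $k\geq3$, and infinite mean if $k\leq2$. Summing over the $r$ rows gives the stated values of $\kappa$.
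\end{proof}

\begin{proof}[Proof of part b)]
Let $W$ be the prescribed row space. Since $n_t<c_s$, the $n_t$-dimensional subspaces of $W$ have trivial intersection, so one of them fails to contain some row of $\omega_t$. Let the rows of $B_0$ be a basis of this subspace, and let the rows of $B_1$ complete them to a basis of $W$. Consider the source tasks
\[
\omega_s^{(\lambda)}=\begin{bmatrix}B_0\\\lambda B_1\end{bmatrix},\qquad\lambda>0,
\]
all of which have row space $W$ and hence the same $\varepsilon$. Since $n_t<n_s$, the square matrix $B_0P_sX_t$ is almost surely invertible. Thus $H=\omega_s^{(\lambda)}P_sX_t$ has full column rank for every $\lambda\geq0$, and $H^\dagger=(H^TH)^{-1}H^T$ is continuous in $\lambda$. As $\lambda\to0$, the projected predictor therefore converges almost surely to
\[
y_t(B_0P_sX_t)^{-1}B_0P_s.
\]
This is the projected predictor for the source task $B_0$, to which part a) applies with $c_s$ and $r$ both replaced by $n_t$. Its risk is at least
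\[
(1+\kappa)\,\frac{n_s-n_t}{d-n_t}\,\|\omega_t(I-B_0^\dagger B_0)\|_F^2,
\]
and the last two factors are positive. Here $U$ is square, so $zU^{-1}$ is unchanged when the columns of $X_t$ are rescaled. The directions of these columns are independent and uniform on the sphere for every isotropic $\mathbb{P}_t$. Hence $\kappa$ takes its Gaussian value, which is $\infty$. By Fatou's lemma, the risk for the source task $\omega_s^{(\lambda)}$ tends to infinity as $\lambda\to0$.
\end{proof}

\end{document}
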